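# On the adaptive wavelet estimation of a function in a weighted density model under slow ρ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function shared by the densities of dependent, non-identically distributed observations is to be estimated. We construct an adaptive wavelet estimator that attains the rate of the independent case over Besov balls, without logarithmic factor, as soon as the ρ-mixing coefficients satisfy $\rho_m=O(\exp(-30\sqrt{\log m}))$. This condition is sharp up to the constant in the exponent: if $30$ is replaced by $1/2$, no estimator adapts, even up to a power of the logarithm. When the smoothness is known, the threshold is different. The independent rate is then attainable under $\rho_m\le r_m$ if and only if $\sum_k r_{2^k}<\infty$.

**Keywords:** Adaptation · Biased observations · Lower bounds · Maximal correlation · Wavelet basis.

**Mathematics Subject Classification:** Primary 62G07 · Secondary 62G20.

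## 1. Introduction

The observations $X_1,\dots,X_n$ take values in $[0,1]$ and may be dependent. The density of $X_i$ is
$$g_i(x)=w_i(x)f(x),\tag{1}$$
where the weights $w_i\ge0$ are known, and the unknown function $f$ satisfies $0\le f\le C_*$ for some $C_*\ge2$. We suppose that there are known disjoint nonempty intervals of indices $I_1<\dots<I_z$ such that
$$W_\nu(x)=\sum_{i\in I_\nu}w_i(x)\ge1\quad\text{whenever }f(x)>0,\qquad \nu=1,\dots,z.\tag{2}$$
The integer $z$ is the effective sample size. Estimators are judged by the mean integrated squared error (MISE) $\mathrm E\|\widehat f-f\|^2$. For a smoothness $s$, we write $\alpha=2s/(2s+1)$.

Chesneau and Hosseinioun (2012) studied this model, on an arbitrary compact interval, assuming $w_i\ge v_i>0$ on $\{f>0\}$. Put $z_n=\sum_{i\le n}v_i$. Their main result (Theorem 4.1) gives an adaptive estimator with MISE $O((\log z_n/z_n)^{\alpha})$ for independent data and known $C_*$. For ρ-mixing data with $\sum_{m\le n}\rho_m$ of order $n^\theta(\log n)^\gamma$, $\theta<1$, their Theorem 3.4 gives a non-adaptive estimator with MISE $O((n^\theta(\log n)^\gamma/z_n)^\alpha)$.

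Their assumption implies Equation (2) with $z$ at least of order $z_n$. Indeed, $v_i\le\bar v=\max(1,1/\int f)$ because $g_i$ is a density. Closing a group as soon as its $v_i$ add up to at least $1$ then gives $z\ge(z_n-1)/(2\bar v)$. Equation (2) is more general: weights alternating between $2\cdot\mathbf 1_{[0,1/2]}$ and $2\cdot\mathbf 1_{(1/2,1]}$ have infimum zero, but allow $z=\lfloor n/2\rfloor$.

For i.i.d. biased data, sharp adaptation over Sobolev classes is due to Efromovich (2004). Chesneau (2011) treats biased data under exponential strong mixing, with a logarithmic loss. For direct stationary data, Comte and Merlevède (2002) and Lerasle (2009) obtain adaptation without loss over Besov balls with $p\ge2$, under sufficiently fast polynomial β- or τ-mixing. Gannaz and Wintenberger (2010) cover $p<2$ with a logarithmic loss. Akakpo and Lacour (2011) use a ρ-mixing condition, in addition to geometric mixing, to avoid such a loss. The condition $\sum_k\rho_{2^k}<\infty$ comes from the central limit theorem (Ibragimov, 1975; Bradley, 1987). We know of no earlier work that determines how much ρ-mixing is needed for optimal MISE, with or without adaptation.

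In the first part of this study the smoothness is known. We show that the logarithm of the loss caused by $\rho_m\le r_m$ is of order $\sum_{2^k\le n}r_{2^k}$. The second part contains the main result, Theorem 4.1: a single estimator, which uses neither the smoothness, nor $C_*$, nor the mixing coefficients, has MISE $O(z^{-\alpha})$ when $\rho_m=O(\exp(-30\sqrt{\log m}))$. This removes both the logarithm and the independence assumption from Theorem 4.1 of Chesneau and Hosseinioun (2012). It also removes the whole factor $n^\theta(\log n)^\gamma$ from their Theorem 3.4. We then prove that the form $\exp(-c\sqrt{\log m})$ of the condition cannot be weakened, and we determine the cost of adaptation beyond it.

Section 2 fixes the basis and the function classes. Section 3 deals with known smoothness and Section 4 with adaptation. Section 5 contains the proofs.

## 2. Wavelets and Besov Balls

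We use the orthonormal basis of $\mathbb L^2([0,1])$ of Cohen et al. (1993), built on a bounded Daubechies wavelet $\psi$ supported in $[1-R,R]$. Each level $j\ge\tau$ has $2^j$ wavelets $\psi_\lambda$, indexed by $\Lambda_j=\{(j,k):0\le k<2^j\}$. They satisfy $\int\psi_\lambda=0$ and $\int|\psi_\lambda|\le C2^{-j/2}$. For $R\le k<2^j-R$, one has $\psi_{(j,k)}(x)=2^{j/2}\psi(2^jx-k)$. The $2^\tau$ scaling functions are written $\psi_\lambda$, $\lambda\in\Lambda_{\tau-1}$.

Put $\beta_\lambda=\int f\psi_\lambda$, and $\beta_B=(\beta_\lambda)_{\lambda\in B}$ for a finite set $B$. Both the Euclidean and the $\mathbb L^2([0,1])$ norms are denoted by $\|\cdot\|$.

Throughout, $M>0$, $1\le p\le\infty$ and $s>\max(0,1/p-1/2)$. We define
$$\mathcal F^s_p=\Big\{f:\ 0\le f\le C_*,\ \ \Big(\sum_{\lambda\in\Lambda_j}|\beta_\lambda|^p\Big)^{1/p}\le M2^{-j(s+1/2-1/p)}\ \text{ for all }j\ge\tau\Big\}.$$
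For $s<R$ and a suitable $M$, this class contains the functions $0\le f\le C_*$ of any given ball of $B^s_{p,q}$, whatever $q$; see Härdle et al. (1998).

## 3. Wavelet Estimation with Known Smoothness

**Definition 3.1** The maximal correlation of two random elements $Z,Z'$ is the supremum of $|\mathrm{Corr}(u(Z),v(Z'))|$ over square-integrable $u(Z),v(Z')$. The coefficient $\rho_m$ is the largest maximal correlation between $(X_i)_{i\le\ell}$ and $(X_i)_{i\ge\ell+m}$, for $1\le\ell\le n-m$. We set $\rho_m=0$ for $m\ge n$.

From now on, $(r_m)$ is a nonincreasing sequence in $(0,1]$ tending to $0$, and we assume
$$\rho_m\le r_m\quad\text{for all }m\ge1.\tag{3}$$
We write
$$\Sigma_n=\sum_{0\le k\le\log_2n}r_{2^k},\qquad \bar r=r_{\lceil\sqrt z\rceil}.$$
For a nonempty $T\subseteq\{1,\dots,z\}$, we estimate $\beta_\lambda$ by
$$\widehat\beta_\lambda(T)=\frac1{|T|}\sum_{\nu\in T}\sum_{i\in I_\nu}\frac{\psi_\lambda(X_i)}{W_\nu(X_i)}.$$

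**Proposition 3.2** The estimator $\widehat\beta_\lambda(T)$ is unbiased. There is an absolute constant $C_1\ge1$ such that, with $H=C_1C_*e^{4\Sigma_n}$, for every finite $B$ and $u\in\mathbb R^B$,
$$\mathrm E\langle u,\widehat\beta_B(T)-\beta_B\rangle^2\le\frac{H\|u\|^2}{8|T|}.$$

The underlying variance inequality is of a classical type (Ibragimov, 1975; Utev, 1989). We include its short proof.

For an integer $1\le N\le\sqrt z/8$, put $\ell=\lfloor z/(4N)\rfloor$ and define the windows
$$T_{N,b}=\{(2b-2)\ell+1,\dots,(2b-1)\ell\}\quad(1\le b\le N),\qquad T_0=\{\nu:3z/4<\nu\le z\}.$$
An estimator that calls for $N>\sqrt z/8$ windows is defined to be $0$.

Let $\mathrm{Med}_0(x)=x$. For a list of $3^k$ numbers, let $\mathrm{Med}_k$ be the median of the values of $\mathrm{Med}_{k-1}$ on its three consecutive thirds. This is the remedian of Rousseeuw and Bassett (1990). For ordinary medians of means under other mixing conditions, see Lerasle and Oliveira (2011) and Lovas and Tukora (2026). For a depth $k\ge0$, we set
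$$\widetilde\beta^{(k)}_\lambda=\mathrm{Med}_k\big(\widehat\beta_\lambda(T_{3^k,b})\big)_{b\le3^k},\qquad t_k=\frac{3^k}{\sqrt z},\qquad U^{(k)}_\lambda=\widetilde\beta^{(k)}_\lambda\,\mathbf 1\{|\widetilde\beta^{(k)}_\lambda|>2t_k\}.$$
Let $j_1$ satisfy $z/2<2^{j_1}\le z$. Given depths $(k_j)$, we define
$$\widehat f_{\rm med}=\sum_{\lambda\in\Lambda_{\tau-1}}\widehat\beta_\lambda(T_0)\psi_\lambda+\sum_{j=\tau}^{j_1}\sum_{\lambda\in\Lambda_j}U^{(k_j)}_\lambda\psi_\lambda.\tag{4}$$
The idea of avoiding a logarithm through level-dependent thresholds is that of Delyon and Juditsky (1996).

**Theorem 3.3** Suppose that Equations (1)–(3) hold. There are deterministic depths $(k_j)$ and a constant $C$ such that, for all $f\in\mathcal F^s_p$,
$$\mathrm E\|\widehat f_{\rm med}-f\|^2\le C\big(e^{16\Sigma_n}/z\big)^{\alpha}.$$

For the lower bounds we take $w_i\equiv1$ and $z=n$. Let $\mathcal R_s(\widehat f)$ be the supremum of the MISE over all laws of $(X_1,\dots,X_n)$ that satisfy Equation (3) and have a common marginal density $f\in\mathcal F^s_p$.

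**Theorem 3.4** There is a constant $c>0$ such that, for all $n\ge2$ and every estimator $\widehat f$,
$$\mathcal R_s(\widehat f)\ge c\big(e^{\Sigma_n/80}/n\big)^{\alpha}.$$

Hence the minimax risk is of order $n^{-\alpha}$ if and only if $\sum_kr_{2^k}<\infty$. The process used for Theorem 3.4 is identically distributed, but we do not require it to be stationary.

## 4. On the Adaptive Estimation of $f$ in the ρ-Mixing Case

Let $A\ge1$ be an integer. Put
$$K=\big\lceil\sqrt{\log_3z}\,\big\rceil,\qquad N=3^K,\qquad D=\min\{2^j:2^j\ge N^{4A+6}\},\qquad\vartheta=\frac{N^3\sqrt D}{z}.$$
Each $\Lambda_j$ with $\tau\le j\le j_1$ and $2^j\ge D$ is split into blocks $B$ of $D$ indices. On each block we proceed as follows.

1. Estimate $\|\beta_B\|^2$ by
$$Q_B=\mathrm{Med}_K\Big(\big\langle\widehat\beta_B(T_{2N,2b-1}),\widehat\beta_B(T_{2N,2b})\big\rangle\Big)_{b\le N}.$$
2. Let $\Pi_B$ be the orthogonal projector of $\mathbb R^B$ onto the span of $U^{(0)}_B,\dots,U^{(K)}_B$. Put
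$$\theta_B=\mathbf 1\{Q_B>\vartheta\}\,\Pi_B\widehat\beta_B(T_0).$$
3. For $\lambda\in B$, let $\check\beta_\lambda$ be the point of $[\widetilde\beta^{(K)}_\lambda-t_K,\widetilde\beta^{(K)}_\lambda+t_K]$ nearest to $\theta_\lambda$.

For indices in no block, put $\check\beta_\lambda=\widehat\beta_\lambda(T_0)$. The estimator is
$$\widehat f_{\rm ad}=\sum_{j=\tau-1}^{j_1}\sum_{\lambda\in\Lambda_j}\check\beta_\lambda\psi_\lambda.\tag{5}$$

Testing the energy of a block comes from block thresholding (Hall et al., 1998). The projection is a linear aggregation by sample splitting, as in Rigollet and Tsybakov (2007). We combine them so that the test fails with probability at most $1/z$, while the aggregation takes place in a dimension small enough for the dependence to be negligible.

**Theorem 4.1** Suppose that Equations (1) and (2) hold, that $f\in\mathcal F^s_p$, and that one of the following conditions is satisfied:

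- (a) $A=1$, $s\ge2/p-1$, and $\rho_m\le C_0\exp(-30\sqrt{\log m})$ for all $m$;
- (b) $A=\lceil\log\log z\rceil$, and $\rho_m\le C_0\exp(-(\log m)^a)$ for all $m$ and some $a>1/2$.

Then
$$\mathrm E\|\widehat f_{\rm ad}-f\|^2\le C\,z^{-2s/(2s+1)},$$
where $C$ depends only on $s,p,M,C_*,C_0,a$ and the basis.

Case (a) contains the smoothness range of Chesneau and Hosseinioun (2012), since $1/p\ge2/p-1$. It also contains their mixing assumption, since $m\rho_m\le\sum_{i\le m}\rho_i$ forces polynomial decay under that assumption. In their setting the MISE is therefore $O(z_n^{-\alpha})$. Case (b) covers every $s>\max(0,1/p-1/2)$. We have not optimized the constants, and the estimator is not intended for moderate sample sizes.

We now show that a mixing condition of this form is necessary. Again $w_i\equiv1$.

**Theorem 4.2** Let $\zeta>0$, and put
$$y_n=\log\frac{\log n}{r_n},\qquad\Gamma_n=\exp\Big(\zeta\log(3/2)\frac{\log n}{y_n}-y_n\Big).$$
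There is a constant $c>0$ with the following property. For all large $n$, there is a strictly stationary sequence with uniform marginals, whose first $n$ terms satisfy Equation (3), such that every estimator obeys
$$n^\zeta\,\mathrm E_0\|\widehat f-1\|^2+\sup_{f\in\mathcal F^s_p,\ \int f=1}\mathrm E^{\rm iid}_f\|\widehat f-f\|^2\ge c\,(\Gamma_n/n)^\alpha.$$
Here $\mathrm E_0$ refers to that sequence, and $\mathrm E_f^{\rm iid}$ to an i.i.d. sample from $f$.

**Proposition 4.3** Suppose that Equations (1)–(3) hold, that $\sum_kr_{2^k}<\infty$ and that $f\in\mathcal F^s_p$. Let $y=\min(\log(1/\bar r),\sqrt{\log z})$. In Equation (4), take $k_j=\lceil2(\log z)/y\rceil$ for all $j$, a choice that does not involve $s$ or $p$. Then, for large $z$,
$$\mathrm E\|\widehat f_{\rm med}-f\|^2\le C\big(z^{5/y}/z\big)^\alpha.$$

To compare these results, fix $s<s'$ and put $\alpha'=2s'/(2s'+1)$. Define the price of adaptation by
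$$P_n=\inf_{\widehat f}\max\big\{n^{\alpha}\mathcal R_s(\widehat f),\ n^{\alpha'}\mathcal R_{s'}(\widehat f)\big\}.$$
Since $1\in\mathcal F^{s'}_p$, Theorem 4.2 with $\zeta=\alpha'-\alpha$ gives $P_n\ge c\,\Gamma_n^\alpha$.

Take $r_m=\exp(-\frac12\sqrt{\log m})$, $p=2$, $s=1/10$ and $s'=2$. Then $\zeta=19/30$ and
$$\frac{\log\Gamma_n}{\sqrt{\log n}}\longrightarrow2\zeta\log(3/2)-\frac12>0.$$
So the number $30$ in Theorem 4.1 cannot be replaced by $1/2$ for any estimator, even if an arbitrary power of $\log z$ is allowed in the bound.

More generally, Theorems 3.3, 4.1 and 4.2 and Proposition 4.3 give the following table, in which $\Theta(\cdot)$ denotes exact order.

| $r_m$ | Loss for known $s$ | Price $P_n$ |
|---|---|---|
| $\exp(-(\log m)^a)$, $a>1/2$ | bounded | bounded |
| $\exp(-(\log m)^a)$, $0<a<1/2$ | bounded | $\exp\Theta((\log n)^{1-a})$ |
| $(1+\log m)^{-a}$, $a>1$ | bounded | $\exp\Theta(\log n/\log\log n)$ |

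The critical constant between $1/2$ and $30$ is left open. Our lower bounds concern $w_i\equiv1$, and particular weights may allow rates faster than $z^{-\alpha}$.

## 5. Proofs

The letters $C,c$ stand for positive constants that may vary. They, and the meaning of "large", depend only on $s,p,M,C_*,\zeta$, the sequence $(r_m)$ and the basis. For a random variable, $\|\xi\|_2=(\mathrm E\xi^2)^{1/2}$. In the upper bounds we assume $p\le2$, since Hölder's inequality gives $\mathcal F^s_p\subseteq\mathcal F^s_2$ for $p>2$. We then put $\chi=p(s+1/2)-1>0$.

**Proof [Proposition 3.2]** Let $\xi_i$ be centered square-integrable functions of $X_i$, and let $x_k=(3/2)^k$. Let $\kappa_k$ be the least constant such that
$$\Big\|\sum_{i\in I}\xi_i\Big\|_2\le\kappa_kV(I)^{1/2},\qquad V(I)=\sum_{i\in I}\|\xi_i\|_2^2,$$
for all intervals $I$ with $|I|\le x_k$. By the Cauchy–Schwarz inequality, $\kappa_2\le3/2$.

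Let $k\ge2$, $x_k<|I|\le x_{k+1}$ and $m_k=\lfloor\sqrt{x_k/2}\rfloor$. Divide the $m_k^2$ central indices of $I$ into $m_k$ intervals of length $m_k$. One of them, say $J$, has $V(J)\le V(I)/m_k$. The two pieces of $I\setminus J$ have length at most $(|I|+m_k^2)/2\le x_k$, and the correlation of their sums is at most $r_{m_k}$. Hence
$$\kappa_{k+1}\le\kappa_k\big(\sqrt{1+r_{m_k}}+m_k^{-1/2}\big)\le\kappa_k\exp\big(r_{m_k}/2+m_k^{-1/2}\big).$$
We iterate over those $k$ with $x_k<n$. The series $\sum m_k^{-1/2}$ converges, and $m_k\in[2^l,2^{l+1})$ for at most four values of $k$. Therefore
$$\mathrm E\Big(\sum_{i=1}^n\xi_i\Big)^2\le C'e^{4\Sigma_n}\sum_{i=1}^n\mathrm E\xi_i^2,$$
where $C'$ is absolute.

Now let $h=\sum_{\lambda\in B}u_\lambda\psi_\lambda$. By Equations (1) and (2),
$$\sum_{i\in I_\nu}\mathrm E\frac{h(X_i)}{W_\nu(X_i)}=\int hf,\qquad\sum_{i\in I_\nu}\mathrm E\frac{h(X_i)^2}{W_\nu(X_i)^2}=\int_{\{f>0\}}\frac{h^2f}{W_\nu}\le C_*\|u\|^2.$$
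Both assertions follow. ■

The window length satisfies $\ell\ge z/(8N)\ge\sqrt z$. Consequently,
$$\mathrm E\langle u,\widehat\beta_B(T_{N,b})-\beta_B\rangle^2\le\frac{HN}z\|u\|^2,\qquad\mathrm E\langle u,\widehat\beta_B(T_0)-\beta_B\rangle^2\le\frac Hz\|u\|^2.\tag{6}$$
Consecutive windows are at least $\sqrt z$ indices apart. So the data in $T_{N,1},\dots,T_{N,b}$ and the data in $T_{N,b+1},\dots,T_{N,N}$ have maximal correlation at most $\bar r$. The same bound holds between $T_0$ and the groups $\nu\le z/2$, which contain every $T_{N,b}$.

**Proof [Theorem 3.3]** We need two lemmas.

**Lemma 5.1** Let $\xi_1,\dots,\xi_{3^k}$ be such that $(\xi_i)_{i\le b}$ and $(\xi_i)_{i>b}$ have maximal correlation at most $\bar r$ for every $b$. For $t>0$, let $G(x)$ be either $\mathbf 1\{|x|>t\}$ or $(|x|/t)\mathbf 1\{|x|>t\}$. If $\mathrm EG(\xi_b)^2\le\pi$ for all $b$ and $3(\pi+\bar r)\le1$, then
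$$\mathrm EG\big(\mathrm{Med}_k(\xi_1,\dots,\xi_{3^k})\big)^2\le\pi\,[3(\pi+\bar r)]^k.$$

*Proof.* Denote the right-hand side by $e_k$, so that $e_k\le\pi$. We argue by induction on $k$, the case $k=0$ being the hypothesis. Let $Z_1,Z_2,Z_3$ be the three remedians of depth $k-1$, and let $Z$ be their median. At least two of the $|Z_a|$ are $\ge|Z|$, so
$$G(Z)^2\le\sum_{a<b}G(Z_a)G(Z_b).$$
Since $G\le G^2$, we have $\mathrm EG(Z_a)\le e_{k-1}$. The correlation bound then gives $\mathrm E[G(Z_a)G(Z_b)]\le e_{k-1}^2+\bar re_{k-1}$. Hence $\mathrm EG(Z)^2\le3(\pi+\bar r)e_{k-1}=e_k$. □

**Lemma 5.2** For $f\in\mathcal F^s_p$, $t>0$ and $j\ge\tau$,
$$\sum_{\lambda\in\Lambda_j}\min(\beta_\lambda^2,t^2)\le\min\big(2^jt^2,\ M^pt^{2-p}2^{-j\chi}\big).\tag{7}$$
Moreover, for large $z$,
$$\sum_{j\ge\tau}\sum_{\lambda\in\Lambda_j}\min(\beta_\lambda^2,t^2)\le Ct^{2\alpha},\qquad\sum_{j>j_1}\sum_{\lambda\in\Lambda_j}\beta_\lambda^2\le Cz^{-\alpha}.\tag{8}$$

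*Proof.* Equation (7) follows from $\min(\beta^2,t^2)\le t^{2-p}|\beta|^p$. With $x=2^jt^{2/(2s+1)}$, its right-hand side equals $t^{2\alpha}\min(x,M^px^{-\chi})$. Summing two geometric series gives the first bound in Equation (8).

Next, $|\beta_\lambda|\le C2^{-j/2}$ because $f$ is bounded. Hence $\sum_{\Lambda_j}\beta_\lambda^2\le C2^{-j(1-p/2+\chi)}=C2^{-jsp}$. The second bound follows, since $\chi>0$ implies $sp>\alpha$. □

Put $\varepsilon^{(k)}_\lambda=\widetilde\beta^{(k)}_\lambda-\beta_\lambda$ and $\delta_k=9(H3^{-k}+\bar r)$. Suppose that $3^k\le\sqrt z/8$ and $\delta_k\le1$. Remedians commute with translations. So Equation (6) and Lemma 5.1, with $t=t_k$ and $\pi=H3^{-k}$, give
$$\mathrm E\big[(\varepsilon^{(k)}_\lambda)^2\mathbf 1\{|\varepsilon^{(k)}_\lambda|>t_k\}\big]\le H\delta_k^k/z.\tag{9}$$
We always have $|U^{(k)}_\lambda-\beta_\lambda|\le|\varepsilon^{(k)}_\lambda|+2t_k$. Moreover, $U_\lambda^{(k)}=0$ when both $|\beta_\lambda|$ and $|\varepsilon^{(k)}_\lambda|$ are at most $t_k$. Therefore
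$$\mathrm E(U^{(k)}_\lambda-\beta_\lambda)^2\le9\min(\beta_\lambda^2,t_k^2)+9H\delta_k^k/z.\tag{10}$$

If $z$ is bounded or $H>z^{1/4}$, we take depths so large that the estimator is $0$. Its risk is at most $C_*^2\le C(H^4/z)^\alpha$, as required. Assume now that $z$ is large and $H\le z^{1/4}$.

Let $\eta=\min(\chi,1/2)/4$ and $\delta=4^{-1/\eta}$. Let $k_\circ$ be the least integer with $18H3^{-k_\circ}\le\delta$, so that $H\le3^{k_\circ}\le CH$. For large $z$ we have $18\bar r\le\delta$, and then $\delta_k\le\delta$ for all $k\ge k_\circ$. Put $t=t_{k_\circ}\le1$, define the real number $j_0\ge0$ by $2^{j_0}=t^{-2/(2s+1)}$, and choose
$$k_j=k_\circ+\lceil\eta\max(j-j_0,0)\rceil.\tag{11}$$
Since $\eta\le1/8$, we have $3^{k_j}\le Cz^{1/4+1/5}\le\sqrt z/8$ for $j\le j_1$. Set
$$R_j=\sum_{\lambda\in\Lambda_j}\min(\beta_\lambda^2,t_{k_j}^2)+2^jH\delta^{k_j}/z.$$
We use Equation (7) and $H/z\le t^2$. For $j\le j_0$, they give $R_j\le2t^{2\alpha}2^{j-j_0}$. For $j=j_0+u$ with $u>0$, they give
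$$R_j\le Ct^{2\alpha}\big(3^{\eta u}2^{-\chi u}+2^u4^{-u}\big)\le Ct^{2\alpha}\big(2^{-\chi u/2}+2^{-u}\big).$$
Hence
$$\sum_{j=\tau}^{j_1}R_j\le Ct^{2\alpha}\le C(H^2/z)^\alpha.\tag{12}$$
The scaling coefficients contribute at most $2^\tau H/z$ to the MISE. Parseval's identity and Equations (8), (10) and (12) complete the proof. ■

**Proof [Theorem 3.4]** Both lower bounds use a hypercube, as in Assouad (1983).

**Lemma 5.3** For every real $x\ge1$, there are densities $f_\omega=1+\sum_{l=0}^{d-1}\omega_l\varphi_l\in\mathcal F^s_p$, $\omega\in\{-1,1\}^d$, with the following properties.

- (i) The $\varphi_l$ are orthogonal, have integral zero, and satisfy $\sum_l\|\varphi_l\|^2\ge cx^{-\alpha}$.
- (ii) Let $\omega$ be uniform and, given $\omega$, let $Y=(Y_1,\dots,Y_b)$ be i.i.d. with density $f_\omega$. Then every centered $F(\omega)$ satisfies
$$\|\mathrm E[F(\omega)\mid Y]\|_2^2\le\frac b{2x}\|F(\omega)\|_2^2.$$

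*Proof.* Fix $d_0\ge\tau$ with $2^{d_0}\ge4R$. The function $\varphi(u)=\psi(2^{d_0}u-2^{d_0-1})/\|\psi\|_\infty$ is supported in $[0,1]$. Let $d$ be the power of two in $[x^{1/(2s+1)},2x^{1/(2s+1)})$. Put $a=c_0d^{-s}$ and $\varphi_l(u)=a\varphi(du-l)$.

With $2^j=2^{d_0}d$, each $\varphi_l$ equals $a2^{-j/2}/\|\psi\|_\infty$ times a wavelet of level $j$. So $f_\omega\in\mathcal F^s_p$ for a small enough $c_0\le1/2$, and (i) holds.

For (ii), let $m_l=\mathrm E[\omega_l\mid Y]$. The labels of the cells $[l/d,(l+1)/d)$ containing the $Y_i$ are uniform and independent of $\omega$. Given these labels, the $d$ pairs formed by $\omega_l$ and the observations in cell $l$ are independent. Hence
$$\mathrm E\Big[\prod_{l\in S}\omega_l\,\Big|\,Y\Big]=\prod_{l\in S}m_l.$$
Given the labels, the $m_l$ are independent, centered and bounded by $1$. These products are therefore orthogonal for distinct $S$, and have second moment at most $\mathrm Em_0^2$ for $S\ne\emptyset$. After expanding $F$ in the products $\prod_S\omega_l$, it remains to bound $\mathrm Em_0^2$.

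Suppose that cell $0$ contains $b_0$ observations. After rescaling, their density given $\omega_0=\pm1$ is $p_\pm=(1\pm a\varphi)^{\otimes b_0}$. By subadditivity of the squared Hellinger distance, the conditional mean of $m_0^2$ is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le b_0\int\big(2-2\sqrt{1-a^2\varphi^2}\big)\le2b_0a^2.$$
Thus $\mathrm Em_0^2\le2a^2b/d\le b/(2x)$. □

We also use the theorem of Csáki and Fischer (1963); see also Witsenhausen (1975). It states that, for independent pairs $(Z_l^-,Z_l^+)$, the maximal correlation between $(Z_l^-)_l$ and $(Z_l^+)_l$ is the supremum of the maximal correlations of the pairs.

*Step 1: a random set.* Let $n\le2^J<2n$. Identify $1,\dots,2^J$ with the leaves of a binary tree of height $J$, and put $\epsilon_h=r_{2^h}/20$. The root is visited. Each visited node of height $h\ge1$ independently visits both of its children with probability $\epsilon_h$, and otherwise one child chosen uniformly. Let $S$ be the set of visited leaves. Then
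$$\mathrm P(i\in S)=L2^{-J},\qquad L=\prod_{h=1}^J(1+\epsilon_h)\ge e^{(\Sigma_n-1)/40}.$$

Fix a node of height $h\ge1$, and cut the line of leaves between its two children. Let $S^-$ and $S^+$ be the parts of $S$ to the left and right of the cut. We claim that, if $u(\emptyset)=v(\emptyset)=0$, then
$$\mathrm E|u(S^-)v(S^+)|\le18\epsilon_h\|u(S^-)\|_2\|v(S^+)\|_2.\tag{13}$$

Consider the path from the root to the left child of the fixed node. Let $\mathcal T_{h-1}$ be the subtree rooted at that child. For $h\le i\le J$, let $\mathcal T_i$ be the subtree branching off the path at the node of height $i$. These subtrees partition the leaves, and each lies on one side of the cut.

Let $\iota$ be the least index of a visited subtree. Then
$$p_x=\mathrm P(\iota=x)=c_x\prod_{i>x}\frac{1+\epsilon_i}2,$$
where $c_{h-1}=1$, and $c_x=(1-\epsilon_x)/2\ge4/9$ for $x\ge h$. Since $(1+\epsilon_i)/2\le9/16$, it follows that
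$$p_{\min(x,y)}\le\tfrac32\big(\tfrac34\big)^{|x-y|}\sqrt{p_xp_y}.$$
Given $\iota=x$, the traces of $S$ on the $\mathcal T_i$, $i\ge x$, are independent. For $i>x$, the law of the trace does not depend on $x$, and $\mathcal T_i$ is visited with probability $2\epsilon_i/(1+\epsilon_i)\le2\epsilon_h$.

Let $\mathcal E_{x,y}$ be the event that $x$ and $y$ are the least indices of visited subtrees on the left and on the right, respectively. Then $x\ne y$ and $\mathrm P(\mathcal E_{x,y})\le2\epsilon_hp_{\min(x,y)}$. Given $\mathcal E_{x,y}$, the law of $S^-$ is its law given $\iota=x$, and the law of $S^+$ is its law given $\iota=y$.

Put $u_x^2=\mathrm E[u(S^-)^2\mid\iota=x]$ and $v_y^2=\mathrm E[v(S^+)^2\mid\iota=y]$. By the Cauchy–Schwarz inequality on each $\mathcal E_{x,y}$,
$$\mathrm E|u(S^-)v(S^+)|\le3\epsilon_h\sum_{x\ne y}\big(\tfrac34\big)^{|x-y|}\sqrt{p_x}\,u_x\sqrt{p_y}\,v_y.$$
Since $\sum_{k\ne0}(3/4)^{|k|}=6$, Young's inequality gives Equation (13).

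*Step 2: the process.* Let $S_1$ equal $S$ with probability $\epsilon_J$, independently of $S$, and be empty otherwise. Let $Y_1$ be independent of $S_1$, with density $f$. Define $Z_1^\pm=(S_1^\pm,Y_1)$ if $S_1^\pm\ne\emptyset$, and $Z_1^\pm=\emptyset$ otherwise.

Take functions $u=u(Z_1^-)$ and $v=v(Z_1^+)$, shifted so that they vanish at $\emptyset$. Conditioning on $Y_1$ and using Equation (13), whose two sides are both multiplied by $\epsilon_J$ under thinning, we get $\mathrm E|uv|\le18\epsilon_h\|u\|_2\|v\|_2$. Also $(\mathrm Eu)^2\le\epsilon_J\|u\|_2^2\le\epsilon_h\|u\|_2^2$, and likewise for $v$. So the maximal correlation of $Z_1^-$ and $Z_1^+$ is at most
$$\frac{19\epsilon_h}{1-\epsilon_h}\le r_{2^h}.$$

Take $\lceil2^J/(\epsilon_J\sqrt L)\rceil$ independent copies $(S_l,Y_l)$ of $(S_1,Y_1)$, and further independent variables $Y_i'$ with density $f$. Put $X_i=Y_l$ for the least $l$ with $i\in S_l$, and $X_i=Y_i'$ if there is no such $l$. Each $X_i$ has density $f$.

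The last common ancestor of the leaves $\ell$ and $\ell+m$ has a height $h$ with $2^h>m$. The variables on each side of its cut are functions of the $Z_l^\pm$ and $Y_i'$ of that side. The Csáki–Fischer theorem gives $\rho_m\le r_m$.

*Step 3: the risk.* Given the sets $S_l$, the sample is a function of $b$ i.i.d. variables with density $f$. Here $b$ is the number of nonempty $S_l$ plus the number of uncovered indices $i\le n$. The law of the sets does not depend on $f$. Since $\sqrt L\le n$,
$$\mathrm Eb\le\frac{2n}{\sqrt L}+1+ne^{-\sqrt L}\le\frac{4n}{\sqrt L}.$$
Apply Lemma 5.3 with $x=4n/\sqrt L$, and take $f=f_\omega$ with $\omega$ uniform. By (ii), every estimator of $\omega_l$ has mean squared error at least $1-\mathrm Eb/(2x)\ge1/2$. Projecting $\widehat f-f_\omega$ on the $\varphi_l$ shows that the average MISE is at least $\frac12\sum_l\|\varphi_l\|^2\ge c(\sqrt L/n)^\alpha$. The lower bound on $L$ proves the theorem. ■

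**Proof [Theorem 4.1]** We first bound the effect of dependence in dimension $D$.

**Lemma 5.4** Let $e,\xi$ be random vectors in $\mathbb R^D$ with maximal correlation at most $D^{-2}$. Suppose that $\|e\|\le1$, and that $\mathrm E\langle u,\xi\rangle^2\le\sigma^2\|u\|^2$ for all $u\in\mathbb R^D$. Then the event $\Omega=\{\|\xi\|^2\le D^3\sigma^2\}$ satisfies
$$\mathrm P(\Omega^c)\le D^{-2},\qquad\mathrm E[\langle e,\xi\rangle^2\mathbf 1_\Omega]\le2\sigma^2.$$

*Proof.* We have $\mathrm E\|\xi\|^2\le D\sigma^2$. This gives the first bound, and also $\mathrm E[\|\xi\|^4\mathbf 1_\Omega]\le D^4\sigma^4$. Apply the correlation bound to each pair $e_ae_b$ and $\xi_a\xi_b\mathbf 1_\Omega$, and then the Cauchy–Schwarz inequality to the sum:
$$\mathrm E[\langle e,\xi\rangle^2\mathbf 1_\Omega]\le\sum_{a,b}\mathrm E[e_ae_b]\,\mathrm E[\xi_a\xi_b\mathbf 1_\Omega]+D^{-2}\big(\mathrm E\|e\|^4\big)^{1/2}\big(\mathrm E[\|\xi\|^4\mathbf 1_\Omega]\big)^{1/2}.$$
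The sum equals $\mathrm E[\langle e',\xi\rangle^2\mathbf 1_\Omega]$, where $e'$ is a copy of $e$ independent of $\xi$. Each of the two terms is therefore at most $\sigma^2$. □

Let $r_m$ be the minimum of $1$ and the assumed bound on $\rho_m$. Then $\sum_kr_{2^k}<\infty$, so $H\le C$. For bounded $z$ the MISE is bounded, by Equation (6) and because a remedian is one of its arguments. We may thus assume that $z$ is large. We then have
$$D=z^{o(1)},\qquad N^{-K}\le1/z,\qquad\bar r\le D^{-2},\qquad2-p\le2A\chi.\tag{14}$$
The first two relations follow from the definitions.

In case (a), $\log D^2\le20\sqrt{\log3}\sqrt{\log z}+C$ and $\log(1/\bar r)\ge15\sqrt2\sqrt{\log z}-C$. The third relation follows from $20\sqrt{\log3}<21<15\sqrt2$. The fourth is equivalent to $s\ge2/p-1$.

In case (b), the last two relations follow from $\log D=O(\sqrt{\log z}\,\log\log z)$, $a>1/2$ and $A\to\infty$.

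*Step 1: reduction to a truncated loss.* Since $\delta_K\le C/N$, Equation (14) gives
$$H\delta_K^K/z\le HC^Kz^{-2}=z^{-2+o(1)}.\tag{15}$$
If $|\varepsilon^{(K)}_\lambda|\le t_K$, the interval defining $\check\beta_\lambda$ contains $\beta_\lambda$. In that case $|\check\beta_\lambda-\beta_\lambda|\le\min(|\theta_\lambda-\beta_\lambda|,2t_K)$. Otherwise, $|\check\beta_\lambda-\beta_\lambda|\le2|\varepsilon^{(K)}_\lambda|$. Put
$$L_B(u)=\sum_{\lambda\in B}\min\big((u_\lambda-\beta_\lambda)^2,4t_K^2\big)\le4Dt_K^2.$$
At most $2z$ coefficients are estimated, and at most $D$ of them lie in no block. Equations (6), (8), (9) and (15) yield
$$\mathrm E\|\widehat f_{\rm ad}-f\|^2\le\sum_B\mathrm EL_B(\theta_B)+z^{-1+o(1)}+Cz^{-\alpha}.\tag{16}$$

*Step 2: the test.* Fix $B$. Let $x=\max(\|\beta_B\|^2,\vartheta)$ and $\sigma^2=2HN/z$. Each inner product in the definition of $Q_B$ has the form
$$\|\beta_B\|^2+\langle\beta_B,\xi\rangle+\langle\beta_B,\xi'\rangle+\langle\xi,\xi'\rangle,$$
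where $\xi,\xi'$ are the errors on two consecutive windows. By Equation (6), each linear term exceeds $x/9$ in absolute value with probability at most $81\sigma^2/\vartheta$.

Apply Lemma 5.4 to $\xi'$ and $e=\xi/\|\xi\|$, with $0/0=0$. With the Cauchy–Schwarz inequality, it gives $\mathrm E[|\langle\xi,\xi'\rangle|\mathbf 1_\Omega]\le\sqrt{2D}\,\sigma^2$. So the inner product differs from $\|\beta_B\|^2$ by more than $x/3$ with probability at most
$$D^{-2}+C\sqrt D\,\sigma^2/\vartheta\le C/N^2.$$
For large $z$, we have $3(C/N^2+\bar r)\le1/N$. By Lemma 5.1, the event $\mathcal E_B=\{|Q_B-\|\beta_B\|^2|>x/3\}$ has probability at most $N^{-K}\le1/z$.

Call $B$ *light* if $\|\beta_B\|^2\le2\vartheta$, and *heavy* if $\|\beta_B\|^2\ge\vartheta/2$. A block may be both. Outside $\mathcal E_B$, the inequality $Q_B\le\vartheta$ implies that $B$ is light, and $Q_B>\vartheta$ implies that $B$ is heavy. There are at most $2z/D$ blocks. Therefore
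$$\sum_B\mathrm EL_B(\theta_B)\le\sum_{B\text{ light}}L_B(0)+\sum_{B\text{ heavy}}\mathrm EL_B\big(\Pi_B\widehat\beta_B(T_0)\big)+\frac{8N^2}z.\tag{17}$$

*Step 3: light blocks.* Let $x_j=2^jN^{-2A}z^{-1/(2s+1)}$, and note that $\vartheta/D\le N^{-2A}/z$. By Equation (7) and the last relation in Equation (14), the light blocks of level $j$ contribute at most
$$\min\big(2^{j+1}\vartheta/D,\ M^p(2t_K)^{2-p}2^{-j\chi}\big)\le Cz^{-\alpha}\min(x_j,x_j^{-\chi}).$$
The sum over $j$ is at most $Cz^{-\alpha}$.

*Step 4: heavy blocks.* Let $\xi=\widehat\beta_B(T_0)-\beta_B$. For every $k\le K$,
$$\|\Pi_B\widehat\beta_B(T_0)-\beta_B\|^2=\|\Pi_B\beta_B-\beta_B\|^2+\|\Pi_B\xi\|^2\le\|U^{(k)}_B-\beta_B\|^2+\|\Pi_B\xi\|^2.$$
Gram–Schmidt orthonormalization gives $\|\Pi_B\xi\|^2=\sum_{l=0}^K\langle e_l,\xi\rangle^2$. Each $e_l$ has norm $0$ or $1$ and depends only on the groups $\nu\le z/2$. Apply Lemma 5.4 with $\sigma^2=H/z$, and bound $L_B$ by $4Dt_K^2$ outside $\Omega$. Since $t_K^2/D\le1/z$, we obtain
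$$\mathrm EL_B\big(\Pi_B\widehat\beta_B(T_0)\big)\le\mathrm E\|U^{(k)}_B-\beta_B\|^2+CK/z.\tag{18}$$

A heavy block satisfies $\sum_{\lambda\in B}\min(\beta_\lambda^2,\vartheta)\ge\vartheta/2$. By Equation (8), the number of heavy blocks is thus at most $C\vartheta^{\alpha-1}\le C(z/N)^{1/(2s+1)}$. The terms $CK/z$ add up to at most
$$CK3^{-K/(2s+1)}z^{-\alpha}\le Cz^{-\alpha}.$$

For a block of level $j$, take $k=\min(k_j,K)$ in Equation (18), with $k_j$ as in Equation (11). We apply Equation (10). When $k_j>K$, we also use $t_K\le t_{k_j}$ and Equation (15). Together with Equation (12), this gives
$$\sum_B\mathrm E\|U^{(\min(k_j,K))}_B-\beta_B\|^2\le9\sum_jR_j+z^{-1+o(1)}\le Cz^{-\alpha}.$$
Since $\alpha<1$, inserting Steps 3 and 4 in Equations (16) and (17) proves the theorem. ■

**Proof [Theorem 4.2]** As in Lepski (1990) and Brown and Low (1996), a small risk at one point forces a large risk elsewhere. Here we build a process with uniform marginals which, with probability at least $n^{-\zeta}/4$, is an i.i.d. sample from a random rough density.

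*Step 1: a hidden Markov chain.* Put $\delta=e^{-y_n}=r_n/\log n$ and $k_*=\lfloor\zeta(\log n)/y_n\rfloor$. For $0\le k\le k_*$, let
$$\pi_k=\frac{\delta^k}{\sum_{l=0}^{k_*}\delta^l},\qquad q_k=\frac{(3/2)^{k_*-k}}{2n}.$$
Since $k_*=o(\log n)$, for large $n$ we have $\delta\le1/2$, $q_0\le1/4$ and $3k_*+9\le\log n$. Take the family of Lemma 5.3 with
$$x=\frac1{\delta q_0},\qquad\text{so that}\quad1\le x\le\frac{3n}{\Gamma_n}.$$

Let $Z_i=(\kappa_i,\omega^{(i)})$, $i\in\mathbb Z$, be the following Markov chain. From $(k,\omega)$, it stays put with probability $1-q_k$. Otherwise it regenerates: it draws $k'$ with probability proportional to $\pi_{k'}q_{k'}$, and an independent uniform $\omega'$. This chain is reversible with respect to the product of $\pi$ and the uniform law, and we take it stationary.

Given the chain, let the $X_i$ be independent with densities $f_{\omega^{(i)}}$. They form a strictly stationary sequence with uniform marginals.

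*Step 2: its maximal correlation.* Let $b\ge1$ be such that the first regeneration after time $1$ occurs at time $b+1$. Given $\kappa_1=k$, it has the law $p_k(b)=q_k(1-q_k)^{b-1}$. Let $\mathcal G=\sigma(b,X_1,\dots,X_b)$.

The sequence $(X_{b+i})_{i\ge1}$ is independent of $\sigma(Z_1)\vee\mathcal G$. So, for every $F$,
$$\|\mathrm E[F(Z_1)\mid X_1,X_2,\dots]\|_2\le\|\mathrm E[F(Z_1)\mid\mathcal G]\|_2.$$
Write $\kappa=\kappa_1$ and $\omega=\omega^{(1)}$. Given $b$, the variable $\kappa$ is independent of $(\omega,X_1,\dots,X_b)$, which is distributed as in Lemma 5.3(ii). With $\pi(k\mid b)=\mathrm P(\kappa=k\mid b)$, it follows that
$$\mathrm E[\mathbf 1\{\kappa=k\}G(\omega)\mid\mathcal G]=\pi(k\mid b)\,\mathrm E[G(\omega)\mid\mathcal G].\tag{19}$$
For $k\ge1$, we have $\pi(k\mid b)\le\delta p_k(b)/p_{k-1}(b)$. Summing a geometric series, with $q_k=2q_{k-1}/3$, gives
$$\mathrm E\,\pi(k\mid b)^2\le\pi_k\delta\sum_{b\ge1}\frac{p_k(b)^2}{p_{k-1}(b)}=\pi_k\delta\,\frac{4(1-q_{k-1})}{3-4q_{k-1}}\le\frac32\pi_k\delta.\tag{20}$$

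Let $F(Z_1)$ be centered with $\|F(Z_1)\|_2=1$. Write $F_k=F(k,\omega)$ and $\mu=\mathrm EF_0$, so that $\sum_k\pi_k\|F_k\|_2^2=1$. Decompose
$$F(Z_1)=\sum_{k\ge1}\mathbf 1\{\kappa=k\}F_k+\mathbf 1\{\kappa=0\}\mu+\mathbf 1\{\kappa=0\}(F_0-\mu).$$
We bound the norm of the conditional expectation of each term given $\mathcal G$.

- By Equations (19) and (20), the first norm is at most $\sum_{k\ge1}(3\pi_k\delta/2)^{1/2}\|F_k\|_2\le(3k_*\delta/2)^{1/2}$.
- Since $F$ is centered, $\pi_0|\mu|\le\sqrt{1-\pi_0}$. The second squared norm is therefore at most $\pi_0\mu^2\le(1-\pi_0)/\pi_0\le2\delta$.
- By Equation (19) and Lemma 5.3(ii), the third squared norm is at most
$$\mathrm E\Big[\pi(0\mid b)\frac b{2x}\Big]\|F_0\|_2^2=\frac{\pi_0\|F_0\|_2^2}{2xq_0}\le\frac\delta2.$$

Hence the maximal correlation $\gamma$ between $Z_1$ and $(X_i)_{i\ge1}$ satisfies
$$\gamma^2\le\delta\big(\sqrt{3k_*/2}+3/\sqrt2\big)^2\le(3k_*+9)\delta\le r_n.$$
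By reversibility, $\gamma$ is also the maximal correlation between $Z_0$ and $(X_i)_{i\le0}$.

Let $U$ and $V$ be centered functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$, respectively. By the Markov property,
$$|\mathrm E[UV]|=\big|\mathrm E\big[\mathrm E[U\mid Z_0]\,\mathrm E[V\mid Z_1]\big]\big|\le\gamma^2\|U\|_2\|V\|_2.$$
So $\rho_m\le\rho_1\le r_n\le r_m$ for $m<n$, and Equation (3) holds.

*Step 3: the risk.* The event $\{\kappa=k_*,\ b\ge n\}$ has probability
$$\pi_{k_*}\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac{\delta^{k_*}}4\ge\frac{n^{-\zeta}}4.$$
Conditionally on this event, $\omega$ is uniform, and given $\omega$ the variables $X_1,\dots,X_n$ are i.i.d. with density $f_\omega$. Hence
$$2^{-d}\sum_\omega\mathrm E^{\rm iid}_{f_\omega}\|\widehat f-1\|^2\le4n^\zeta\,\mathrm E_0\|\widehat f-1\|^2.$$
On the other hand, Lemma 5.3(i) gives
$$c(\Gamma_n/n)^\alpha\le\|f_\omega-1\|^2\le2\|\widehat f-1\|^2+2\|\widehat f-f_\omega\|^2.$$
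Taking $\mathrm E^{\rm iid}_{f_\omega}$ and averaging over $\omega$ proves the theorem. ■

**Proof [Proposition 4.3]** Here $H\le C$ and $y\to\infty$. The common depth $k$ satisfies $k\ge y$ and $9^k\le9z^{5/y}=z^{o(1)}$. For large $z$,
$$\delta_k\le9(H+1)e^{-y}\le e^{-y/2},$$
so $\delta_k^k\le1/z$. Equations (6), (8) and (10) bound the MISE by $C(t_k^{2\alpha}+z^{-1}+z^{-\alpha})\le C(z^{5/y}/z)^\alpha$. ■

## References

Akakpo, N., Lacour, C., 2011. Inhomogeneous and anisotropic conditional density estimation from dependent data. Electronic Journal of Statistics, 5, 1618–1653.

Assouad, P., 1983. Deux remarques sur l'estimation. Comptes Rendus de l'Académie des Sciences de Paris, Série I, 296, 1021–1024.

Bradley, R.C., 1987. The central limit question under ρ-mixing. Rocky Mountain Journal of Mathematics, 17, 95–114.

Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics, 24, 2524–2535.

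Chesneau, C., 2011. Adaptive wavelet estimation of a biased density for strongly mixing sequences. International Journal of Mathematics and Mathematical Sciences, Article 604150.

Chesneau, C., Hosseinioun, N., 2012. On the wavelet estimation of a function in a density model with non-identically distributed observations. Chilean Journal of Statistics, 3, 31–42.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Applied and Computational Harmonic Analysis, 1, 54–81.

Comte, F., Merlevède, F., 2002. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. ESAIM: Probability and Statistics, 6, 211–238.

Csáki, P., Fischer, J., 1963. On the general notion of maximal correlation. Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 8, 27–51.

Delyon, B., Juditsky, A., 1996. On minimax wavelet estimators. Applied and Computational Harmonic Analysis, 3, 215–228.

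Efromovich, S., 2004. Density estimation for biased data. Annals of Statistics, 32, 1137–1161.

Gannaz, I., Wintenberger, O., 2010. Adaptive density estimation under weak dependence. ESAIM: Probability and Statistics, 14, 151–172.

Hall, P., Kerkyacharian, G., Picard, D., 1998. Block threshold rules for curve estimation using kernel and wavelet methods. Annals of Statistics, 26, 922–942.

Härdle, W., Kerkyacharian, G., Picard, D., Tsybakov, A., 1998. Wavelets, Approximation, and Statistical Applications. Springer, New York.

Ibragimov, I.A., 1975. A note on the central limit theorem for dependent random variables. Theory of Probability and Its Applications, 20, 135–141.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 35, 454–466.

Lerasle, M., 2009. Adaptive density estimation of stationary β-mixing and τ-mixing processes. Mathematical Methods of Statistics, 18, 59–83.

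Lerasle, M., Oliveira, R.I., 2011. Robust empirical mean estimators. arXiv:1112.3914.

Lovas, A., Tukora, M., 2026. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

Rigollet, P., Tsybakov, A.B., 2007. Linear and convex aggregation of density estimators. Mathematical Methods of Statistics, 16, 260–280.

Rousseeuw, P.J., Bassett, G.W., 1990. The remedian: a robust averaging method for large data sets. Journal of the American Statistical Association, 85, 97–104.

Utev, S.A., 1989. Sums of φ-mixing random variables. Trudy Instituta Matematiki (Novosibirsk), 13, 78–100.

Witsenhausen, H.S., 1975. On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics, 28, 100–113.
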